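# How Many Nodes Must a Detector of Biasing Attacks Read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study detectors that track a biasing attack at one node of a consensus-based observer network, using only the measurement innovations and summed disagreement signals of selected nodes. Any number of nodes may be attacked. For a strongly connected network, a plant of order $n$ with nonzero state matrix, and generic sensors with $m<n$ outputs each, we characterize the sets of nodes that suffice. On a large $d$-dimensional lattice the least radius is found exactly; it is within $d$ of $dn/m$. On a random $d$-regular network with $N$ nodes and $d\ge3$, a typical node must read $O(1)$, $\Theta(\log N)$ or $\Theta(N)$ nodes, according to whether $m/n$ is above, at or below $(d-2)/(d-1)$. On planar networks, a number independent of $N$ suffices for all but a prescribed fraction of the nodes.

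## I. Introduction

Cooperating observers can estimate a plant that none of them can observe alone, but cooperation also spreads a bias injected into one observer to the others. Deghat, Ugrinovskii, Shames and Langbort [1] proposed to track such attacks with a second network of filters. These filters are driven by two signals per node: the measurement innovation and the sum of the disagreements with the neighbours. Linear matrix inequalities sufficient for their design were given in [1], and detectability conditions for the whole network were added in [2].

Each of these filters communicates only with its neighbours. Through the coupling, however, its output may depend on signals from every node, all of which must then be reported faithfully. This paper asks how much of that dependence is unavoidable. How many nodes must be read, and how far away, to track the attack at one given node?

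We answer this question over all detectors driven by the signals of [1], [2], whether linear or not. Suppose the network is strongly connected, the plant has order $n$ and a nonzero state matrix, and the $N$ sensors are generic with $m$ outputs each, where $m<n\le mN$. The results are as follows.

- A set of nodes suffices for node $i$ if and only if $i$ belongs to a maximizer of an explicit supermodular function (Theorem 2). A linear detector then exists whose output is unaffected by attacks at other nodes, even transiently (Theorem 1).
- On lattices and regular trees, a ball suffices if and only if $m$ times its size is at least $n$ times the size of its outer sphere (Theorem 3).
- On random $d$-regular networks there is a sharp threshold at $m/n=(d-2)/(d-1)$. Below it, with high probability, every node must read a fixed fraction of the whole network (Theorem 4).
- On planar networks, $O((n/m\varepsilon)^2)$ nodes suffice for all but a fraction $\varepsilon$ of the nodes (Theorem 5).

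Thus expansion, which speeds up consensus, obstructs local detection. For example, take a third-order plant and scalar sensors. Five hops suffice on a large square torus, whatever its size. On a random network of the same degree, every detector must read $\Omega(N)$ nodes. Theorem 6 gives related lower bounds for nongeneric sensors.

Fault detection from local information has been studied in [4]–[6], where a detector has access to individual states or messages of nearby agents. The detectors of [3] use a separate innovation for each link. Exact spatial localization is also a design constraint in system level synthesis [7]. To our knowledge, the least number of nodes and the least radius have not been determined for the problem of [1], [2].

Several tools are borrowed. Theorem 1 uses the standard inversion and indistinguishability arguments of fault detection [8], [9]. Lemma 1 is a known form of the matroid union theorem [10]; related forms appear in rigidity theory [11] and interference management [12]. Lemma 3 is modelled on Harper's product theorem for normalized matchings [13], but must produce nonsingular minors rather than matchings. Lemma 4 uses the unique-neighbour argument for expander codes [14].

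Section II formulates the problem. Section III constructs the detector and characterizes when it exists. Section IV evaluates this condition on specific topologies, and Section V concludes.

*Notation:* $L_2=L_2[0,\infty)$, with norm $\|\cdot\|_2$. The support $\operatorname{supp}U$ of a space $U$ of functions is the union of the supports of its elements. An event holds asymptotically almost surely (a.a.s.) if its probability tends to one as $N\to\infty$.

## II. Formulation of the local attack detection problem

### A. Network topology

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a strongly connected digraph with $N$ nodes and no self-loops. An undirected edge stands for a pair of opposite edges. Let $\mathbf V_i$ be the set of nodes that send information to $i$. For a scalar or vector function $g$ on $\mathbf V$, put
$$(\mathcal Lg)_i=\sum_{j\in\mathbf V_i}(g_i-g_j).$$
We call $g$ *harmonic on* $S\subseteq\mathbf V$ if $\mathcal Lg$ vanishes on $S$. For $R\subseteq \mathbf V$, let $\partial R=\big(\bigcup_{i\in R}\mathbf V_i\big)\setminus R$. The ball $\mathbf B_r(i)$ consists of the nodes with a path of length at most $r$ to $i$.

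If $R\ne\mathbf V$, the principal submatrix of $\mathcal L$ indexed by $R$ is nonsingular. Indeed, let $g$ be harmonic on $R$ and zero elsewhere. A positive maximum or negative minimum of $g$ would propagate backwards along a path to a node outside $R$, so $g=0$. Consequently, values on $\partial R$ have a unique extension to $R$ that is harmonic on $R$. We call this the *Dirichlet property*.

### B. Background: observers under biasing attacks

The plant and the measurements are
$$\dot x=Ax+w,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+v_i\in\mathbf R^m,$$
with disturbances $w,v_i\in L_2$. As in [1], the observer at node $i$ is
$$\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+K_i\bar\zeta_i+f_i,\qquad \hat x_i(0)=0,\tag{1}$$
where $f_i\in\mathbf R^n$ is the attack input and
$$\zeta_i=y_i-C_i\hat x_i,\qquad \bar\zeta_i=\sum_{j\in\mathbf V_i}(\hat x_j-\hat x_i).$$
The gains $L_i,K_i$ are arbitrary known matrices. The errors $e_i=x-\hat x_i$ satisfy $e_i(0)=x_0$ and
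$$\dot e_i=Ae_i-L_i\zeta_i-K_i\bar\zeta_i+w-f_i,\qquad \zeta_i=C_ie_i+v_i,\qquad\bar\zeta_i=(\mathcal Le)_i.\tag{2}$$

**Assumption 1.** $A\neq0$ and $1\le m<n\le mN$.

This assumption is in force throughout. A statement holds for *generic sensors* if it holds for all $(C_1,\dots,C_N)$ outside a proper algebraic subset, which may depend on $\mathbf G$ and $A$.

Let $W_i(s)=(sI+G_i(s))^{-1}G_i(s)$ be the closed-loop transfer function of the input tracking model of [1]. We take it to be rational, stable and strictly proper, with $W_i(0)=I$. Put $\eta_i=W_i(s)f_i$. A locally square integrable attack is *admissible* if $\eta_i-f_i\in L_2$ for every $i$. In particular, constants plus decaying exponentials are admissible. Neither the amplitude nor the number of attacked nodes is restricted.

### C. Local detectors

A *window* for node $i$ is a set $S\subseteq\mathbf V$ containing $i$. A *detector with window $S$* is any map from the signals $(\zeta_j,\bar\zeta_j)_{j\in S}$ to a signal $\hat\eta_i$. It may be nonlinear, time-varying or noncausal, and may use the model of the whole network.

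The window is *sufficient* if some such detector achieves
$$\hat\eta_i-f_i\in L_2\tag{3}$$
for all initial states, disturbances and admissible attacks. This is the tracking property in [1, Lemma 2].

**Problem 1.** Characterize the sufficient windows, and find
$$\kappa_i=\min\{|S|:S\text{ is sufficient for }i\},\qquad \varrho_i=\min\{r:\mathbf B_r(i)\text{ is sufficient for }i\},$$
where the minimum of an empty set is $\infty$.

The restriction to $\zeta_j,\bar\zeta_j$ is that of [1], [2], and it matters. A detector allowed to read $\hat x_i$ itself could recover $f_i$ from (1). Separate link signals are discussed after Theorem 1.

## III. Local attack detector design

The error patterns that are invisible in a window form the space
$$\mathcal N_S=\{h:\mathbf V\to\mathbf R^n:\ C_jh_j=0,\ (\mathcal Lh)_j=0\ \text{ for all }j\in S\}.$$
We say that $S$ *determines* $i$ if $h_i=0$ for all $h\in\mathcal N_S$. Equivalently, there are constant matrices $P_j,Q_j$ such that
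$$h_i=\sum_{j\in S}\big(P_jC_jh_j+Q_j(\mathcal Lh)_j\big)\quad\text{for every }h.\tag{4}$$
In this case consider the detector
$$\tilde e_i=\sum_{j\in S}(P_j\zeta_j+Q_j\bar\zeta_j),\qquad \hat\eta_i=W_i(s)\big[(A-sI)\tilde e_i-L_i\zeta_i-K_i\bar\zeta_i\big].\tag{5}$$
It is stable and proper, because $W_i$ is stable and strictly proper.

**Theorem 1.** *Let the sensors be arbitrary and let $S$ be a window for $i$.*

*(a) If $S$ determines $i$, then $S$ is sufficient. For the detector (5), the error $\hat\eta_i-\eta_i$ does not depend on any attack input, and for some finite $\gamma$,*
$$\|\hat\eta_i-\eta_i\|_2^2\le\gamma^2\Big(\|x_0\|^2+\|w\|_2^2+\sum_{j\in S}\|v_j\|_2^2\Big).$$

*(b) If $Ah_i\ne0$ for some $h\in\mathcal N_S$, then $S$ is not sufficient. Moreover, every linear detector with window $S$ violates (3) for some admissible attack on a single node.*

*In particular, if $A$ is nonsingular, $S$ is sufficient if and only if it determines $i$.*

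*Proof.* (a) By (4), $\tilde e_i=e_i+\tilde v$, where $\tilde v=\sum_{j\in S}P_jv_j$. Substituting (2) into (5) gives, in transfer function notation,
$$\hat\eta_i-\eta_i=W_i(s)\big[(A-sI)\tilde v-w-x_0\big].$$
Here $W_i(s)x_0$ is an exponentially decaying transient. This proves the bound, and (3) follows by admissibility.

(b) Take $x_0=0$ and no disturbances. Put $\phi(t)=1-e^{-t}$ and
$$f_j=\phi\,\big[(A-L_jC_j)h_j-K_j(\mathcal Lh)_j\big]-\dot\phi\, h_j,\qquad j\in\mathbf V.$$
This attack is admissible, and the solution of (2) is $e_j=\phi h_j$. All signals in the window vanish, exactly as they do without an attack. Since $f_i(t)\to Ah_i\neq0$, one output $\hat\eta_i$ cannot satisfy (3) in both situations.

The attack is a sum of $N$ admissible single-node attacks. A linear detector that satisfied (3) for each of them would satisfy it for their sum. ∎

For comparison, suppose the individual differences $\hat x_j-\hat x_k=e_k-e_j$ were available on each link. Choose $\lceil n/m\rceil$ nodes forming a tree directed towards $i$. On this tree $e_j-e_i$ is known, and hence so is $C_je_i+v_j$. For generic sensors this gives $e_i$ up to noise, and the filter in (5) applies. So $\lceil n/m\rceil$ nodes would always suffice. The larger numbers found below are the cost of summing the disagreements.

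To decide which nodes a window determines, we use the following known fact.

**Lemma 1.** *Let $a_1,\dots,a_p$ be vectors in a real vector space. For generic $c_1,\dots,c_p\in\mathbf R^n$, the family $\{a_k\otimes c_k\}$ has its largest possible rank, which is*
$$\min_{J\subseteq\{1,\dots,p\}}\big(n\operatorname{rank}\{a_k\}_{k\in J}+p-|J|\big).\tag{6}$$
*The same holds if one of the $c_k$ is a prescribed nonzero vector.*

*Proof.* Each term in (6) is an upper bound on the rank. By the matroid union theorem [10, Ch. 42], (6) equals the largest total size of $n$ disjoint index sets, each indexing linearly independent vectors $a_k$. Choosing $c_k$ to be the $l$th unit vector on the $l$th set attains the bound. The bound is therefore attained wherever a certain nonzero minor does not vanish.

In particular, it is attained at a point where all $c_k$ are nonzero. Applying one invertible matrix to all $c_k$ preserves the rank and can move a chosen $c_k$ to any nonzero vector. This gives the last claim. ∎

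Let $\mathcal H_S$ be the space of scalar functions on $\mathbf V$ that are harmonic on $S$. For $T\subseteq S$, define
$$\operatorname{rk}_S(T)=\dim\{g|_T:g\in\mathcal H_S\},\qquad \Phi_S(T)=m|T|-n\operatorname{rk}_S(T).$$
Thus $\Phi_S(T)$ is the number of measurements on $T$ minus the number of unknowns that the disagreement signals leave there.

Rank is submodular, so $\Phi_S$ is supermodular and the union of its maximizers is again a maximizer. Denote this largest maximizer by $D_S$. Note that $\Phi_S(D_S)\ge\Phi_S(\emptyset)=0$.

**Theorem 2.** *For generic sensors, the following are equivalent for every node $i$ and every window $S$ for $i$:*

1. *$S$ is sufficient;*
2. *$S$ determines $i$;*
3. *$i\in D_S$.*

*Proof.* Let $\epsilon_j\in\mathcal H_S^*$ be evaluation at $j$. Then $\mathcal N_S$ is the common kernel in $\mathcal H_S\otimes\mathbf R^n$ of the functionals $\epsilon_j\otimes c$, where $j\in S$ and $c$ is a row of $C_j$. In (6), a minimizing $J$ contains all the rows at a node or none of them. The generic rank of these functionals is therefore
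$$m|S|-\max_{T\subseteq S}\Phi_S(T).$$

Fix a nonzero row vector $a$ and append the functional $\epsilon_i\otimes a$. By Lemma 1, the generic rank becomes
$$m|S|+1-\max_{T\subseteq S}\big(\Phi_S(T)+\mathbf 1_{i\in T}\big).$$
The two ranks agree exactly when some maximizer of $\Phi_S$ contains $i$. Hence, for generic sensors,
$$ah_i=0\ \text{ for all }h\in\mathcal N_S\quad\Longleftrightarrow\quad i\in D_S.\tag{7}$$

Require (7) for the finitely many pairs $(i,S)$, with $a$ ranging over the unit vectors and one nonzero row of $A$. If $i\in D_S$, then $S$ determines $i$ and Theorem 1(a) applies. If $i\notin D_S$, then $Ah_i\neq0$ for some $h\in\mathcal N_S$ and Theorem 1(b) applies. ∎

For generic sensors, $\kappa_i$ and $\varrho_i$ thus depend only on $\mathbf G$ and the ratio $m/n$. They are finite: $\mathcal H_{\mathbf V}$ consists of the constants and $mN\geq n$, so $D_{\mathbf V}=\mathbf V$.

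The next lemma shows that a set of undetermined nodes must have a large undetermined boundary.

**Lemma 2.** *If $\emptyset\ne R\subseteq S\setminus D_S$ and $\partial R\subseteq S$, then*
$$m|R|<(n-m)\,|\partial R\setminus D_S|.\tag{8}$$

*Proof.* We have $R\ne\mathbf V$, because $D_{\mathbf V}=\mathbf V$. Put $Y=\partial R\setminus D_S$ and $T=D_S\cup Y\cup R$. By the Dirichlet property, $\operatorname{rk}_S(T)\le\operatorname{rk}_S(D_S)+|Y|$. Since $D_S$ is the largest maximizer,
$$0>\Phi_S(T)-\Phi_S(D_S)\ge m|R|+m|Y|-n|Y|.\qquad∎$$

## IV. The effect of the network topology

### A. Lattices and trees

Let $\mathbb G$ be the lattice $\mathbf Z^d$, $d\ge1$, or the infinite $d$-regular tree, $d\geq2$, with a chosen root. Let $\Sigma_l$ be the sphere of radius $l$ about the root in the graph distance. Put
$$s_l=|\Sigma_l|,\qquad b_l=s_0+\dots+s_l,\qquad \alpha_l=\frac{s_{l-1}}{s_l},\qquad\beta_l=\frac{b_l}{s_l},$$
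with $s_{-1}=b_{-1}=\beta_{-1}=0$. Then
$$\beta_l=1+\alpha_l\beta_{l-1}.\tag{9}$$

A ball of radius $r$ carries $mb_r$ measurements and at most $ns_r$ unknowns. This count does not by itself decide the problem, since a part of the ball might be overdetermined while the rest is underdetermined. We exclude this by finding a random set of free values that covers the ball evenly.

For $l\geq1$, let $M_l$ be the adjacency matrix with rows indexed by $\Sigma_{l-1}$ and columns by $\Sigma_l$. Call $J\subseteq\Sigma_l$ a *pivot set* if the columns in $J$ form a nonsingular square matrix.

**Lemma 3.** *The sequences $\alpha_l$ and $\beta_l$ are nondecreasing. For every $l\ge1$ there is a random pivot set $J_l$ that contains each node of $\Sigma_l$ with probability $\alpha_l$.*

*Proof.* By (9) and induction, monotonicity of $\alpha_l$ implies that of $\beta_l$.

In the tree, choose one child of each node of $\Sigma_{l-1}$ uniformly at random. The sequence $\alpha_l$ is $0,\frac1d,\frac1{d-1},\frac1{d-1},\dots$. This also covers $\mathbf Z$, which is the $2$-regular tree.

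Now assume the lemma for $\mathbf Z^{d-1}$, whose quantities we mark with primes, and fix $l\geq 1$. The sphere $\Sigma_l$ is the union of the slices $\Sigma'_{l-|k|}\times\{k\}$, $|k|\le l$. Hence $s_l=b'_l+b'_{l-1}$, and
$$c:=1-\alpha_l=\frac{s'_l+s'_{l-1}}{b'_l+b'_{l-1}}=\frac{1+\alpha'_l}{1+2\alpha'_l\beta'_{l-1}}.\tag{10}$$
The first fraction shows that $\beta'_{l-1}\le1/c\le\beta'_l$. As this holds for every $l$, the sequence $\alpha_l$ is nondecreasing.

*Construction of pivot sets.* Choose integers $\tau_+,\tau_-\in\{0,\dots,l\}$, not both zero. Let $J$ consist of

- the whole slice $k$, for $k>\tau_+$ and for $k<-\tau_-$;
- a pivot set $J'_{l-|k|}$ in slice $k$, for $-\tau_-<k<\tau_+$.

The slices $\tau_+$ and $-\tau_-$ are not used. A whole slice $k\neq0$ has the same size as the slice of $\Sigma_{l-1}$ one step closer to $0$. It follows that $|J|=s_{l-1}$.

Let $g$ be supported in $J$, with slices $g_k$. The equation $M_lg=0$ reads
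$$M'_{l-k}\,g_{\pm k}+g_{\pm(k+1)}=0\quad(1\le k<l),\qquad M'_l\,g_0+g_1+g_{-1}=0.$$
Suppose $\tau_+\ge1$. Starting from $g_{\tau_+}=0$, the first equations give $g_k=0$ for all $k>\tau_+$. By the pivot property they also give $g_k=0$ for $k=\tau_+-1,\dots,1$. The negative side is treated in the same way if $\tau_-\ge1$.

If both $\tau_\pm\ge1$, the last equation and the pivot property give $g_0=0$. If, say, $\tau_+=0$, then $g_0=g_{-1}=0$. The last equation then gives $g_1=0$, and hence $g_2=\dots=g_l=0$. In every case $g=0$, so $J$ is a pivot set.

*Choice of the distribution.* Give both $\tau_+$ and $\tau_-$ the law
$$\Pr(\tau_\pm\ge k)=c\,\beta'_{l-k},\qquad1\le k\le l+1.$$
This is a probability law because $\beta'$ is nondecreasing and $c\beta'_{l-1}\le1$. Put $\pi=\Pr(\tau_\pm=0)=1-c\beta'_{l-1}$. By (10),
$$(1-2\pi)\alpha'_l=1-c\geq0.$$
Thus $\pi\le\frac12$, and $\tau_+,\tau_-$ can be coupled so that they are never both zero. Choose the sets $J'$ by the induction hypothesis, independently of $\tau_\pm$.

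A node in slice $0$ belongs to $J$ with probability $(1-2\pi)\alpha'_l=1-c$. A node in slice $k\ge1$ lies outside $J$ with probability
$$\Pr(\tau_+=k)+(1-\alpha'_{l-k})\Pr(\tau_+>k)=c\big(\beta'_{l-k}-\alpha'_{l-k}\beta'_{l-k-1}\big)=c,$$
by (9). Negative slices are symmetric. ∎

**Theorem 3.** *Let $\mathbf G$ be undirected and the sensors generic. Suppose the subgraph induced on $\mathbf B_{r+1}(i)$, rooted at $i$, is isomorphic to the ball of radius $r+1$ in $\mathbb G$. Then $\mathbf B_r(i)$ is sufficient for $i$ if and only if*
$$m\,b_r\ge n\,s_r.\tag{11}$$
*If (11) holds, this window is sufficient for all of its nodes. Otherwise it is sufficient for none.*

*Proof.* Put $S=\mathbf B_r(i)$. For $0\le\theta\le r$, define
$$F=\Sigma_\theta\cup\bigcup_{\theta<l\le r}(\Sigma_l\setminus J_l).$$
Arbitrary values on $F$ extend to a function in $\mathcal H_S$. To see this, first fill in the interior of $\Sigma_\theta$ by the Dirichlet property. Then, for $l=\theta+1,\dots,r+1$ in turn, choose the values on $J_l$ to make the function harmonic on $\Sigma_{l-1}$. All other values are set to zero. Consequently, $\operatorname{rk}_S(T)\ge|T\cap F|$ for every $T\subseteq S$.

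Take the $J_l$ from Lemma 3. Choose $\theta$ independently of them, with $\Pr(\theta\le l)=\beta_l/\beta_r$. A node of $\Sigma_l$, $l\le r$, lies in $F$ with probability
$$\Pr(\theta=l)+(1-\alpha_l)\Pr(\theta<l)=\frac{\beta_l-\alpha_l\beta_{l-1}}{\beta_r}=\frac{s_r}{b_r}.$$
Taking expectations gives $\operatorname{rk}_S(T)\ge|T|s_r/b_r$, that is,
$$\Phi_S(T)\le\frac{|T|}{b_r}\,(mb_r-ns_r).$$
Equality holds for $T=S$, since the Dirichlet property gives $\operatorname{rk}_S(S)\le s_r$. Hence $D_S=S$ if (11) holds, and $D_S=\emptyset$ otherwise. Apply Theorem 2. ∎

**Corollary 1.** *On a $d$-dimensional torus of side at least $2\lceil dn/m\rceil+4$ with generic sensors, $\varrho_i$ is the least $r$ satisfying (11), and*
$$dn/m-d\le\varrho_i\le\lceil dn/m\rceil.$$
*For $d=2$ and scalar sensors, $\varrho_i=2n-1$.*

*Proof.* The generating function of $s_l$ is $\big((1+z)/(1-z)\big)^d$. Therefore
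$$s_r=\sum_{k}\binom dk\binom{r-k+d-1}{d-1},\qquad b_r=\sum_k\binom dk\binom{r-k+d}{d},$$
where $0\le k\le\min(d,r)$. Corresponding terms have ratio $(r-k+d)/d$, so $r/d\le\beta_r\le r/d+1$. For $d=2$ and $r\geq1$ we have $s_r=4r$ and $b_r=2r^2+2r+1$, which gives the last claim. ∎

The radius is linear in $n/m$ in every dimension. With separate link signals, a radius of order $(n/m)^{1/d}$ would be enough.

### B. Regular networks

Fix $d\ge3$ and put
$$\sigma=m(d-1)-n(d-2)=m-(n-m)(d-2).$$
The integer $\sigma$ has the sign of $\frac mn-\frac{d-2}{d-1}$.

A *random $d$-regular network* is a uniformly chosen simple undirected $d$-regular graph on $N$ nodes, with $dN$ even. We use two standard facts.

- **(R1)** A.a.s. the graph is connected, and the ball of radius $\lfloor\frac14\log_{d-1}N\rfloor$ induces a tree for all but $o(N)$ centres. The second claim follows from the pairing model [16]: exploring a ball exposes $O(N^{1/4})$ pairs, each closes a cycle with probability $O(N^{-3/4})$, and the probability that the pairing is simple is bounded away from zero.
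- **(R2)** For every $\varepsilon'>0$ there is $\delta'>0$ such that a.a.s. at least $(d-2-\varepsilon')|X|$ edges leave every set $X$ of at most $\delta'N$ nodes [15, Thm. 4.16].

Write $E(X)$ for the number of edges with both ends in $X$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$, depending only on $d$ and $\varepsilon$, such that a.a.s. every space $U$ of scalar functions with $|\operatorname{supp}U|\le\delta N$ satisfies*
$$|\operatorname{supp}\mathcal LU|\ge\dim U+(d-2-\varepsilon)\,|\operatorname{supp}U|.$$

*Proof.* Use (R2) with $\varepsilon'=\varepsilon/(d+1)$ and $\delta'\le1$, and put $\delta=\delta'/(d+1)$. Let $R=\operatorname{supp}U$. By the Dirichlet property, $u\mapsto(\mathcal Lu)|_R$ is injective on $U$. Hence $\operatorname{supp}\mathcal LU$ contains at least $\dim U$ nodes of $R$.

It also contains the set $Y_1$ of nodes outside $R$ that have exactly one neighbour in $R$. Let $Y_2$ be the set of nodes outside $R$ with at least two neighbours in $R$. Let $p\ge2|Y_2|$ be the number of edges between $R$ and $Y_2$. The set $X=R\cup Y_2$ has at most $(d+1)|R|$ nodes, so (R2) gives
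$$2E(R)+2p\le2E(X)\le(2+\varepsilon')|X|\le2|R|+p+\varepsilon|R|.$$
Therefore $|Y_1|=d|R|-2E(R)-p\ge(d-2-\varepsilon)|R|$. ∎

**Theorem 4.** *Fix $d\geq3$, $m$ and $n$, and let the sensors be generic.*

*(a) Suppose $\frac mn>\frac{d-2}{d-1}$. On every connected undirected $d$-regular network, every node satisfies*
$$\kappa_i\le(d+1)\big(2\lceil2(n-m)/\sigma\rceil+1\big).$$

*(b) Suppose $\frac mn=\frac{d-2}{d-1}$. On every such network, every node satisfies $\kappa_i\le4(d+1)(\log_{d-1}N+2)$. On a random $d$-regular network, a.a.s. all but $o(N)$ nodes satisfy $\kappa_i\geq\frac18\log_{d-1}N-1$.*

*(c) Suppose $\frac mn<\frac{d-2}{d-1}$. There is $\delta>0$, depending only on $d$ and $n$, such that on a random $d$-regular network a.a.s. every node satisfies $\kappa_i>\delta N$.*

*Proof. Upper bounds.* Take two non-backtracking walks from $i$ with different first edges. Let $X$ be the set of nodes they visit, and put $S=X\cup\partial X$. Then $|S|\le(d+1)|X|$.

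Suppose $i\notin D_S$. Let $R$ be the component of $i$ in the subgraph induced on $X\setminus D_S$, and let $q$ be the number of edges between $R$ and $D_S$. Then $|\partial R\setminus D_S|\le d|R|-2E(R)-q$, so (8) gives
$$\sigma|R|<(n-m)\big(2|R|-2E(R)-q\big).$$
Since $R$ is connected, $E(R)\ge|R|-1$. For $\sigma\ge0$ it follows that $R$ induces a tree, $q\le1$, and $\sigma|R|<2(n-m)$.

A walk can leave $R$ only along an edge to $D_S$. Until they leave, the two walks lie in different branches of the tree, so they cannot leave along the same edge. Since $q\le1$, one walk stays in $R$ and therefore visits no node twice.

If $\sigma>0$, take both walks of length $\lceil2(n-m)/\sigma\rceil$. This contradicts $\sigma|R|<2(n-m)$ and proves (a).

If $\sigma=0$, put $l=\lfloor\log_{d-1}N\rfloor+2$. There are $(d-1)^{l-1}>N$ non-backtracking walks of length $l$ with a given first edge, so two of them end at the same node. Delete their common final segment, follow one outwards, and return along the other. The result is a non-backtracking walk of length at most $2l$ that returns to $i$. Choosing both of our walks in this way gives a contradiction, with $|X|\le4l$.

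*Lower bound in (b).* We first show that $\varrho_i\le2(\kappa_i-1)$. Let $S$ determine $i$. Join two nodes of $S$ if their distance is at most two, and let $S_0$ be the resulting component of $i$. Any $h\in\mathcal N_{S_0}$, set to zero outside $S_0\cup\partial S_0$, belongs to $\mathcal N_S$. Hence $S_0$ determines $i$, and so does the ball $\mathbf B_{2(|S|-1)}(i)$ containing it.

In the $d$-regular tree, $(d-2)b_r=(d-1)s_r-2$ for $r\ge1$. Condition (11) therefore reads $\sigma s_r\ge2m$, which fails when $\sigma=0$. So if $\mathbf B_{r+1}(i)$ induces a tree, Theorem 3 gives $\varrho_i>r$ and hence $\kappa_i>r/2$. Now use (R1).

*Proof of (c).* Use Lemma 4 with $\varepsilon=1/n$. Let $|S|\le\delta N$, and put
$$U=\{u:\operatorname{supp}u\subseteq S,\ \operatorname{supp}\mathcal Lu\subseteq D_S\},\qquad k=\dim U.$$
Since $\mathcal L$ is symmetric, $\mathcal H_S^\perp=\{\mathcal Lu:\operatorname{supp}u\subseteq S\}$. The map $\mathcal L$ is injective on functions supported in $S$. Therefore
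$$\operatorname{rk}_S(D_S)=|D_S|-k\ge(d-2-1/n)\,k,$$
where we used Lemma 4 and $|\operatorname{supp}U|\ge k$. It follows that
$$0\le\Phi_S(D_S)=mk-(n-m)\operatorname{rk}_S(D_S)\le k\Big(\sigma+\frac{n-m}{n}\Big).$$
As $\sigma\le-1$, this forces $k=0$. Then $\Phi_S(D_S)=-(n-m)|D_S|$, so $D_S=\emptyset$. By Theorem 2, $S$ is sufficient for no node. ∎

Part (c) applies in particular to any detector obtained from the inequalities of [1]. Each of its outputs $\hat\eta_i$ must depend on the signals of more than $\delta N$ nodes. By Theorem 1(b), the same holds for every linear detector even if only one node, of unknown location, can be attacked.

### C. Planar networks

We use Frederickson's division theorem [17]; see also [18]. For $2\le k\le N$, the edges of a planar graph can be partitioned into $O(N/k)$ regions, each with at most $k$ nodes and $O(\sqrt k)$ boundary nodes. A boundary node is one that belongs to more than one region.

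**Theorem 5.** *Suppose the undirected graph underlying $\mathbf G$ is planar and the sensors are generic. There is an absolute constant $c_0$ such that, for every integer $k\ge2$,*
$$\frac{|\{i:\kappa_i>k\}|}{N}\le\frac{c_0\,n}{m\sqrt k}.$$

*Proof.* We may assume $k\le N$. Let $S$ be the node set of a region with $p$ boundary nodes. Let $R$ consist of its non-boundary nodes outside $D_S$. Then $\partial R\subseteq S$, and $\partial R\setminus D_S$ contains only boundary nodes. Lemma 2 gives $|R|\le(n-m)p/m$, so $|S\setminus D_S|\le np/m$.

Every node with $\kappa_i>k$ lies in $S\setminus D_S$ for some region. Summing over the regions proves the claim. ∎

### D. Nongeneric sensors

Exactly aligned sensors can do better than generic ones. Take $n=2$, $m=1$ and an undirected bipartite network. Let one class measure the first coordinate of $x$ and the other class the second. Then $\mathbf B_1(i)$ determines $i$, because the unmeasured coordinate of $h_i$ is the average of coordinates measured by the neighbours. On a large square torus the generic radius is $3$.

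The exact constants above therefore require genericity. The orders of the two main lower bounds persist more widely.

**Theorem 6.** *Let $A$ be nonsingular.*

*(a) Consider a $d$-dimensional torus of side at least $4r+4$, $r\geq1$, with arbitrary sensors. If $\varrho_i\le r$ for all $i$, then $r\ge c_d\,n/m$, where $c_d>0$ depends only on $d$.*

*(b) For each $d\ge3$ there is $\delta>0$ such that a random $d$-regular network a.a.s. has the following property. If $m/n\le\delta$ and each $C_j$ consists of $m$ rows of the identity matrix, chosen in any way, then $\kappa_i>\delta N$ for all but at most $3mN/n$ nodes.*

*Proof.* By Theorem 1, a window is sufficient exactly when it determines its node.

(a) The window $S=\mathbf B_{2r}(i)$ determines every node of the sphere $\Sigma_r$ about $i$. The extension argument in Theorem 3, with $\theta=r$, shows that $\operatorname{rk}_S(\Sigma_r)=s_r$. Thus the $mb_{2r}$ sensor functionals span a space of dimension at least $ns_r$. Hence $n/m\le b_{2r}/s_r$, which is $O(r)$ for fixed $d$.

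(b) Let $3\delta$ be the constant of Lemma 4 for $\varepsilon=\frac12$. Some coordinate of $x$ is measured only on a set $Z$ with $|Z|\le mN/n\le\delta N$. List the nodes outside $Z$ that have $\kappa_i\le\delta N$ as $i_1,i_2,\dots$, and let $S_t$ be a smallest sufficient window for $i_t$.

Every $g\in\mathcal H_{S_t}$ that vanishes on $Z$ also vanishes at $i_t$. By duality, there is $u_t$ supported in $S_t$ such that $\mathcal Lu_t$ equals the indicator of $i_t$ outside $Z$. The space $U_t=\operatorname{span}(u_1,\dots,u_t)$ therefore has dimension $t$, and $|\operatorname{supp}\mathcal LU_t|\le t+|Z|$.

We claim that $|\operatorname{supp}U_t|\le2|Z|$ for all $t$. This holds for $t=0$. If it holds for $t-1$, then $|\operatorname{supp}U_t|\le3\delta N$, and Lemma 4 gives
$$t+|Z|\ge t+\tfrac12|\operatorname{supp}U_t|.$$
This proves the claim. Since $t\le|\operatorname{supp}U_t|$, the list has at most $2|Z|$ entries. Together with $Z$, there are at most $3|Z|$ exceptional nodes. ∎

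## V. Conclusion

For generic sensors, we have characterized the sets of nodes whose innovations and summed disagreements allow a biasing attack to be tracked at a given node. The answer depends only on the graph and on the fraction $m/n$ of the state that a sensor measures. Detection is local on lattices and at most nodes of a planar network. On random regular networks it is global below a sharp threshold. Keeping the link disagreements separate removes this obstruction.

The lower bounds concern the exact tracking objective (3). They do not exclude approximate local tracking of attacks of bounded amplitude, or local nonlinear detectors that assume few attacked nodes. We have also not optimized the noise gain $\gamma$. It remains open whether Theorem 6(b) extends to arbitrary sensor matrices.
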